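\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}_{p}}
\newcommand{\TGW}{d_{\mathrm{TGW}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On Simpler Proofs for Robust Cross Domain Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tukey's Gromov-Wasserstein (TGW) distance aligns two distributions while capping the distortion that any pair of points can contribute. Chakrabarty, Basu and Das showed that, under Huber's $\epsilon$-contamination, it exceeds a truncated Wasserstein distance between the clean distributions by at most $\tau\epsilon^{1/p}$, where $\tau$ is the cap. We prove this guarantee by evaluating one explicit coupling. The argument needs no gluing lemma, no Minkowski inequality and no triangle inequality between measures. It also covers distinct ambient spaces and gives a sharp error term. We then shorten their two main arguments on local robustification. In particular, random sampling replaces the construction of nets in the comparison with Sturm's distance and yields a stronger estimate.
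\end{abstract}

\section{Introduction}
Shapes, networks and point clouds that share no coordinates can still be compared through their internal distances. The Gromov-Wasserstein (GW) distance \citep{memoli} does so by finding a coupling under which these distances agree best on average. A small amount of remote mass can make that average arbitrarily large. To prevent this, \citet{cbd} cap the distortion at a level $\tau$ and study
\begin{equation*}
    \TGW(\mu,\nu)=\inf_{\pi}\frac12\,\big\lVert\, |d_X(x,x')-d_Y(y,y')|\wedge\tau\,\big\rVert_{L^p(\pi\otimes\pi)},
\end{equation*}
where $\pi$ runs over couplings of $\mu$ and $\nu$. Suppose that $\mu$ and $\nu$ live on one space and that $\mu$ is replaced by $\mu'=(1-\epsilon)\mu+\epsilon\mu_c$, as in the model of \citet{huber}. Their robustness guarantee (Section 4.1 of their paper) reads
\begin{equation}\label{target}
    \TGW(\mu',\nu)\le \tau\epsilon^{\frac1p}+W_{\T}(\mu,\nu),
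\end{equation}
where $W_{\T}$ is the $p$-Wasserstein distance for $d_X\wedge\tau$. That paper labels no result a theorem. We regard (\ref{target}), the guarantee for its primary method, as the main one. We also treat the duality formula for its second method and the comparison with Sturm's distance, which has its longest proof.

\textbf{Contributions: } Our results are the following.
\begin{itemize}
    \item We prove (\ref{target}) from the definitions, using one coupling and one inequality between real numbers (Proposition \ref{main}). The same lines give a bound for distinct spaces that cannot be improved (Remark \ref{sharp}).
    \item We reduce the duality formula for the locally robust inner product distance to a pointwise comparison and a completed square (Proposition \ref{dual}). This streamlines a known argument.
    \item We bound Sturm's distance by the locally robust GW distance without nets, matching of balls or an argument by contradiction (Proposition \ref{sturm}). The result improves the explicit estimate of \citet{cbd} (Corollary \ref{modulus}). The constant suppressed in their statement of that estimate has to depend on the threshold (Remark \ref{constant}).
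\end{itemize}

\section{Related Work}
The only earlier proof of (\ref{target}) that we know is in Appendix A of \citet{cbd}. It passes from alignment to optimal transport (OT) and then uses the metric structure of $W_{\T}$. Remark \ref{compare} compares it with ours. Guarantees under contamination are also known for formulations that relax the marginals. \citet{kong} obtain one by exhibiting a feasible plan, and \citet{gong} derive minimax rates for partial GW from an approximate triangle inequality and resilience. \citet{cmd} study contamination for the locally robust distance, which is a different functional from TGW; we have not seen their proofs.

Mixing couplings is a classical device. It underlies the convexity of the OT cost \citep[Chapter 4]{villani}, and \citet[Lemma 3.3]{gong} expand the quadratic GW functional along a mixture to bound resilience. Our observation is that, for a capped loss, this expansion makes the metric theory unnecessary.

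The duality in Section \ref{local} rests on the linearization of \citet{zhang}. The comparison with the distance of \citet{sturm06} goes back to the net construction of \citet[Section 10]{gpw}, which \citet{memoli} adapted to GW and \citet{cbd} to truncated metrics. Describing a space by the distances within a random sample is an idea of \citet{gromov}, with quantitative forms in \citet{gadgil} and \citet{xu}. We use such a sample to construct a metric coupling, and are not aware of an earlier statement of the upper bound in Proposition \ref{sturm}.

\textbf{Notations: } Throughout, $(\X,d_X)$ and $(\Y,d_Y)$ are complete separable metric spaces and $1\le p<\infty$. We write $\PP(\X)$ for the Borel probability measures on $\X$ and $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$. Neither full support nor finite moments are assumed. Points of $\X\times\Y$ are written $z=(x,y)$, $z'=(x',y')$, $z_i=(x_i,y_i)$, and so on. The truncation $l_\lambda(t)\coloneqq t\wedge\lambda=\min\{t,\lambda\}$ acts on vectors componentwise, and $\norm{\cdot}_{\mathrm F}$ is the Frobenius norm.

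\section{Preliminaries}
This section contains only definitions, taken from \citet{cbd}. Let $\mu\in\PP(\X)$ and $\nu\in\PP(\Y)$.

\textbf{Tukey's distances: } For $\tau\ge0$, the Tukey loss is $\T(t)\coloneqq l_\tau(|t|)^p$. Set
\begin{equation*}
    D(\pi)\coloneqq 2^{-p}\iint \T\big(d_X(x,x')-d_Y(y,y')\big)\,d\pi(z)\,d\pi(z'),
    \qquad \TGW(\mu,\nu)^p\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}D(\pi).
\end{equation*}
When the two spaces coincide, $W_{\T}(\mu,\nu)^p\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\int\T(d_X(x,y))\,d\pi$.

\textbf{Locally robust distances: } Here the metrics themselves are truncated. For $\lambda>0$, let $a\coloneqq l_\lambda(d_X)$ and $b\coloneqq l_\lambda(d_Y)$, which are again metrics, and let $\Delta(z,z')\coloneqq|a(x,x')-b(y,y')|$. A \textit{metric coupling} is a metric $\tilde d$ on $\X\sqcup\Y$ that extends $a$ and $b$. The locally robust GW distance\footnote{This is the normalization in the appendix of \citet{cbd}. Their main text carries a further factor $\frac12$. Remark \ref{constant} covers both.} and the lower robust Sturm's GW distance are, respectively,
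\begin{equation*}
    L(\mu,\nu)\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\norm{\Delta}_{L^p(\pi\otimes\pi)},
    \qquad
    S(\mu,\nu)\coloneqq\inf_{\tilde d,\ \pi\in\Pi(\mu,\nu)}\norm{\tilde d}_{L^p(\pi)}.
\end{equation*}

\section{Bounding Robust Gromov-Wasserstein Distances}
Each of these distances is an infimum, so one good candidate suffices for an upper bound. Section \ref{norm} supplies such a candidate for TGW and contains the whole proof of (\ref{target}). Section \ref{local} turns to truncated metrics and is independent of it.

\subsection{Norm Penalization: A Single Coupling}\label{norm}
Since the loss is capped, the outliers can be matched arbitrarily. We keep a given plan on the clean mass and match the outliers to $\nu$ independently.

\begin{proposition}[Robustness to Huber contamination]\label{main}
    Let $\mu,\mu_c\in\PP(\X)$, $\nu\in\PP(\Y)$, $\epsilon\in[0,1]$ and $\mu'=(1-\epsilon)\mu+\epsilon\mu_c$. Then
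    \begin{equation}\label{strong}
        \TGW(\mu',\nu)^p\le(1-\epsilon)^2\,\TGW(\mu,\nu)^p+\epsilon(2-\epsilon)\Big(\frac{\tau}{2}\Big)^p.
    \end{equation}
    If $(\X,d_X)=(\Y,d_Y)$, then $\TGW(\mu',\nu)\le\tau\epsilon^{1/p}+W_{\T}(\mu,\nu)$.
\end{proposition}

\begin{proof}
    Given $\pi\in\Pi(\mu,\nu)$, let
    \begin{equation}\label{mix}
        \pi'\coloneqq(1-\epsilon)\pi+\epsilon\,\mu_c\otimes\nu\in\Pi(\mu',\nu).
    \end{equation}
    Then $\pi'\otimes\pi'$ equals $(1-\epsilon)^2\pi\otimes\pi$ plus a nonnegative measure of mass $\epsilon(2-\epsilon)$. Since $\T\le\tau^p$, we get $D(\pi')\le(1-\epsilon)^2D(\pi)+\epsilon(2-\epsilon)(\tau/2)^p$. The infimum over $\pi$ gives (\ref{strong}).

    For $t,t'\ge0$ and $|s|\le t+t'$, we have $l_\tau(|s|)\le l_\tau(t)+l_\tau(t')$, because the right side either equals $t+t'$ or is at least $\tau$. By convexity of the $p$-th power,
    \begin{equation}\label{scalar}
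        2^{-p}\,\T(s)\le\tfrac12\T(t)+\tfrac12\T(t').
    \end{equation}
    On a common space, take $s=d_X(x,x')-d_X(y,y')$, $t=d_X(x,y)$ and $t'=d_X(x',y')$. Integration gives $D(\pi)\le\int\T(d_X(x,y))\,d\pi$, so $\TGW(\mu,\nu)\le W_{\T}(\mu,\nu)$. As $2-\epsilon\le2^p$, the right side of (\ref{strong}) is therefore at most $W_{\T}(\mu,\nu)^p+\epsilon\tau^p\le\big(W_{\T}(\mu,\nu)+\tau\epsilon^{1/p}\big)^p$.
\end{proof}

\begin{remark}[Comparison with the earlier proof]\label{compare}
    \citet{cbd} argue along the chain
    \begin{equation*}
        \TGW(\mu',\nu)\le W_{\T}(\mu',\nu)\le W_{\T}(\mu',\mu)+W_{\T}(\mu,\nu)\le\epsilon^{\frac1p}W_{\T}(\mu_c,\mu)+W_{\T}(\mu,\nu).
    \end{equation*}
    Their first step uses a Minkowski inequality for the Tukey loss, established beforehand from H\"older's inequality. The second is the triangle inequality for $W_{\T}$, for which they refer to the Wasserstein case, where the standard proof uses the gluing lemma. The third cancels the mass common to $\mu'$ and $\mu$ and rescales the rest. Our proof keeps their pointwise bound on the distortion and uses none of these three tools. It never needs a distance between $\mu'$ and $\mu$.
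\end{remark}

\begin{remark}[Sharpness]\label{sharp}
    Let $\X=\Y=\mathbb{R}$, let $\nu$ be a point mass and let $\mu$ have compact support. Take $\mu_c$ uniform on $n$ points lying more than $\tau$ from each other and from that support. A coupling with a point mass is unique, so
    \begin{equation*}
        \TGW(\mu',\nu)^p=(1-\epsilon)^2\,\TGW(\mu,\nu)^p+\Big(\epsilon(2-\epsilon)-\frac{\epsilon^2}{n}\Big)\Big(\frac\tau2\Big)^p.
    \end{equation*}
    For every $p$, $\tau$ and $\epsilon$, this tends to the right side of (\ref{strong}) as $n\to\infty$.
\end{remark}

Since TGW is at most the uncapped distance $d_{\mathrm{GW}}$, (\ref{strong}) also gives $\TGW(\mu',\nu)-d_{\mathrm{GW}}(\mu,\nu)\le\tau\epsilon^{1/p}$ on distinct spaces. The resilience bound and metric properties that accompany (\ref{target}) in \citet{cbd} were not needed above. Appendix \ref{app} proves them for completeness.

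\subsection{Local Robustification}\label{local}
We begin with inner products. For $\mu\in\PP(\mathbb{R}^d_{\ge0})$ and $\nu\in\PP(\mathbb{R}^{d'}_{\ge0})$, the squared locally robust inner product GW (IGW) distance at threshold $\kappa$ is the sum of a term depending only on the marginals and
\begin{equation*}
    F_2(\mu,\nu;\kappa)\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}-2\iint l_\kappa(\langle x,x'\rangle)\,l_\kappa(\langle y,y'\rangle)\,d\pi(z)\,d\pi(z').
\end{equation*}
Given $\lambda\ge0$, write $u=l_\lambda(x)$ and $w=l_\lambda(y)$, and set
\begin{equation*}
    \C_\pi\coloneqq\int uw^{T}d\pi,\qquad
    \bar F_2\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}-2\norm{\C_\pi}_{\mathrm F}^2,\qquad
    M\coloneqq\Big(\int\norm{u}^2d\mu\int\norm{w}^2d\nu\Big)^{\frac12}.
\end{equation*}
The next statement is the duality of \citet[Section 4.2]{cbd}, without their moment assumption.

\begin{proposition}[Duality for locally robust IGW]\label{dual}
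    With $\kappa=(d\vee d')\lambda^2$ and the cost $c_{\A}(x,y)\coloneqq-8u^T\A w$,
    \begin{equation*}
        F_2(\mu,\nu;\kappa)\le\bar F_2=\inf_{\A\in[0,M/2]^{d\times d'}}\Big\{8\norm{\A}_{\mathrm F}^2+\inf_{\pi\in\Pi(\mu,\nu)}\int c_{\A}\,d\pi\Big\}.
    \end{equation*}
\end{proposition}

\begin{proof}
    The number $\langle u,u'\rangle\ge0$ is at most both $\langle x,x'\rangle$ and $\kappa$, hence at most $l_\kappa(\langle x,x'\rangle)$. Likewise $0\le\langle w,w'\rangle\le l_\kappa(\langle y,y'\rangle)$. Since $\norm{\C_\pi}_{\mathrm F}^2=\iint\langle u,u'\rangle\langle w,w'\rangle\,d\pi\,d\pi$, the inequality follows. Next, as in \citet{zhang},
    \begin{equation*}
        8\norm{\A}_{\mathrm F}^2+\int c_{\A}\,d\pi=2\norm{2\A-\C_\pi}_{\mathrm F}^2-2\norm{\C_\pi}_{\mathrm F}^2.
    \end{equation*}
    The minimizer $\A=\C_\pi/2$ has entries in $[0,M/2]$ by the Cauchy-Schwarz inequality. Taking the infimum over both $\A$ and $\pi$ gives the equality.
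\end{proof}

\subsubsection{Sturm's GW and random landmarks}
To bound $S$ by $L$, one must turn an average bound on $\Delta$ into a metric coupling. It suffices to have a pointwise bound $\Delta(z,z')\le h(z)+h(z')$, and any finite set of landmarks in $\X\times\Y$ provides one. We draw the landmarks from the plan itself. The resulting error involves the distance to the nearest of $N$ sample points,
\begin{equation*}
    q_N(\mu)\coloneqq\Big(\mathbb{E}\min_{1\le i\le N}a(x_0,x_i)^p\Big)^{\frac1p},\qquad x_0,\dots,x_N\ \text{i.i.d. from }\mu.
\end{equation*}

\begin{proposition}[Comparison with Sturm's distance]\label{sturm}
    For all $\mu\in\PP(\X)$, $\nu\in\PP(\Y)$ and integers $N\ge1$,
    \begin{equation*}
        \tfrac12L(\mu,\nu)\le S(\mu,\nu)\le q_N(\mu)+N^{\frac1p}L(\mu,\nu).
    \end{equation*}
\end{proposition}

\begin{proof}
    Every metric coupling satisfies $\Delta(z,z')\le\tilde d(x,y)+\tilde d(x',y')$. Taking $L^p(\pi\otimes\pi)$ norms gives the familiar lower bound.

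    For the upper bound, fix $\pi\in\Pi(\mu,\nu)$ and points $z_1,\dots,z_N$. Put
    \begin{equation*}
        r(z)\coloneqq\min_i a(x,x_i),\qquad e(z)\coloneqq\max_i\Delta(z,z_i),\qquad h\coloneqq r+e.
    \end{equation*}
    If $i$ attains $r(z)$, then $b(y,y_i)\le r(z)+e(z)$, and so
    \begin{equation*}
        \Delta(z,z')\le a(x,x_i)+b(y,y_i)+\Delta(z_i,z')\le2r(z)+e(z)+e(z').
    \end{equation*}
    Exchanging $z$ with $z'$ and averaging yields $\Delta(z,z')\le h(z)+h(z')$.

    We now use the usual construction from Gromov-Hausdorff theory, with $h$ in place of a constant. For $\eta>0$, extend $a$ and $b$ symmetrically by
    \begin{equation*}
        \tilde d(x,y)\coloneqq\eta+\inf_{z'}\big\{a(x,x')+h(z')+b(y',y)\big\}\le\eta+h(z).
    \end{equation*}
    This function is positive and $1$-Lipschitz in each variable, for $a$ and $b$ respectively. Moreover, for all $z',z''$,
    \begin{equation*}
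        a(x,\bar x)\le a(x,x')+\big[h(z')+b(y',y)+b(y,y'')+h(z'')\big]+a(x'',\bar x),
    \end{equation*}
    since the bracket is at least $a(x',x'')$. Thus $a(x,\bar x)\le\tilde d(x,y)+\tilde d(\bar x,y)$, and in the same way $b(y,\bar y)\le\tilde d(x,y)+\tilde d(x,\bar y)$. So $\tilde d$ is a metric coupling, and letting $\eta\downarrow0$ gives $S^p\le\int h^p\,d\pi$.

    This holds for every choice of landmarks. Drawing $z_0,z_1,\dots,z_N$ independently from $\pi$, we obtain
    \begin{equation*}
        S\le\big(\mathbb{E}\,h(z_0)^p\big)^{\frac1p}\le q_N(\mu)+\Big(\sum_{i=1}^N\mathbb{E}\,\Delta(z_0,z_i)^p\Big)^{\frac1p}=q_N(\mu)+N^{\frac1p}\norm{\Delta}_{L^p(\pi\otimes\pi)}.
    \end{equation*}
    It remains to take the infimum over $\pi$.
\end{proof}

The earlier comparisons are phrased through the modulus of mass distribution of \citet{gpw}. With $B(x,t)$ the open ball for the metric $a$, it is
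\begin{equation*}
    v_\delta(\mu)\coloneqq\inf\big\{t>0:\ \mu\{x:\mu(B(x,t))\le\delta\}\le t\big\}.
\end{equation*}
For $\delta<1$, the value $t=1$ and every $t>\lambda$ are admissible, so $v_\delta(\mu)\le1\wedge\lambda$.

\begin{corollary}\label{modulus}
    If $\delta\in(0,\frac12]$ and $L(\mu,\nu)\le\delta^3$, then
    \begin{equation*}
        S(\mu,\nu)\le\big(\lambda+\tfrac32\big)\big(v_\delta(\mu)+\delta\big)^{\frac1p}\le\big(\lambda+\tfrac32\big)(\lambda+\delta)^{\frac1p}.
    \end{equation*}
\end{corollary}

\begin{proof}
    Take $N=\lfloor\delta^{-2}\rfloor$. Then $N^{1/p}L\le\delta$ and $(1-\delta)^N\le(1+N\delta)^{-1}\le\delta$. For any admissible $t$,
    \begin{equation*}
        \mathbb{P}\Big(\min_{1\le i\le N}a(x_0,x_i)\ge t\Big)=\int\big(1-\mu(B(x,t))\big)^Nd\mu(x)\le t+\delta.
    \end{equation*}
    Since $a\le\lambda$, this gives $q_N(\mu)\le t+\lambda(t+\delta)^{1/p}$. Letting $t$ tend to $v=v_\delta(\mu)$, Proposition \ref{sturm} yields $S\le(v+\delta)+\lambda(v+\delta)^{1/p}$. Finally, $v+\delta\le\frac32$ implies $v+\delta\le\frac32(v+\delta)^{1/p}$.
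\end{proof}

\begin{remark}[Dependence on the threshold]\label{constant}
    \citet[Section 4.2.1]{cbd} assume that the locally robust distance is at most $\delta^5$. In either normalization this gives $L\le2\delta^5\le\delta^3$. Their proof concludes that $S\le(4\lambda+\delta)^{1/p}(62\lambda+\frac{15}2)$, which Corollary \ref{modulus} improves. The substance of the corollary lies in retaining $v_\delta(\mu)$, since the constant cross distance $\lambda/2$ always gives $S\le\lambda/2$.

    They state their conclusion as $S\lesssim\lambda(4\lambda+\delta)^{1/p}$. By the corollary, this holds with constant $1+3/(2\lambda)$. No constant independent of $\lambda$ and $\delta$ will do. Indeed, let $\X$ be a point and let $\nu$ be uniform on two points at distance $\lambda=\delta^5$. Then $L\le\delta^5$, while the triangle inequality forces $S\ge\lambda/2$. The ratio of $S$ to $\lambda(4\lambda+\delta)^{1/p}$ is thus unbounded as $\delta\downarrow0$.
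\end{remark}

\section{Discussion}
The robustness of TGW comes down to counting pairs. A fraction $\epsilon(2-\epsilon)$ of them involve an outlier, and each costs at most $(\tau/2)^p$. This count uses only that the loss is bounded, so it applies equally to capped losses between inner products or network kernels. Similarly, the landmark argument uses only that $a$ and $b$ are metrics. Taking $\lambda$ above both diameters, it compares the ordinary GW and Sturm distances on bounded spaces. We have not revisited the results of \citet{cbd} on probabilistic metric measure spaces, plan robustification or concentration.

\appendix
\section{Technical details and proofs}\label{app}

\subsection{Resilience}
The coupling (\ref{mix}) also gives the resilience bound that \citet{cbd} adapt from \citet{nietert}, with the second term of the minimum halved. We write $\alpha(g)$ for $\int g\,d\alpha$.

\begin{proposition}[Resilience under $W_{\T}$]
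    Let $\epsilon\in[0,1)$, $x_0\in\X$ and $g=\T(d_X(\cdot,x_0))$. Suppose that $\mu,\tilde\mu\in\PP(\X)$ satisfy $\tilde\mu\le\frac{1}{1-\epsilon}\mu$, $\int d_X(x,x_0)^p\,d\mu\le\sigma^p$ and $|\mu(g)-\tilde\mu(g)|\le\rho$. Then
    \begin{equation*}
        W_{\T}(\mu,\tilde\mu)\le\min\Big\{2\big(\rho^{\frac1p}+\epsilon^{\frac1p}(\sigma\wedge\tau)\big),\ \epsilon^{\frac1p}\tau\Big\}.
    \end{equation*}
\end{proposition}

\begin{proof}
    Write $\mu=(1-\epsilon)\tilde\mu+\epsilon\beta$ with $\beta\in\PP(\X)$. Mixing the diagonal coupling of $\tilde\mu$ with $\beta\otimes\tilde\mu$ gives $W_{\T}(\mu,\tilde\mu)^p\le\epsilon\int\T(d_X)\,d(\beta\otimes\tilde\mu)$. This is at most $\epsilon\tau^p$. By (\ref{scalar}), it is also at most
    \begin{equation*}
        2^{p-1}\epsilon\big(\beta(g)+\tilde\mu(g)\big)=2^{p-1}\Big(2\epsilon\mu(g)+(1-2\epsilon)\big(\mu(g)-\tilde\mu(g)\big)\Big)\le2^p\big(\epsilon(\sigma\wedge\tau)^p+\rho\big).\qedhere
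    \end{equation*}
\end{proof}

\subsection{Metric properties}
The function $(s,t)\mapsto l_\tau(|s-t|)$ satisfies the triangle inequality, as noted before (\ref{scalar}). The standard argument for GW therefore applies unchanged \citep{memoli,bauer}.

\begin{proposition}[Metric properties of TGW]
    The distance $\TGW$ satisfies the triangle inequality. For every coupling $\pi$, the quantity $D(\pi)^{1/p}$ is nondecreasing in $p$ and in $\tau$, and hence so is $\TGW$.
\end{proposition}

\begin{proof}
    Let $\mu_j\in\PP(\X_j)$ for complete separable metric spaces $(\X_j,d_j)$, $j=1,2,3$. Given $\pi_{12}\in\Pi(\mu_1,\mu_2)$ and $\pi_{23}\in\Pi(\mu_2,\mu_3)$, the gluing lemma \citep[Chapter 1]{villani} provides a random triple with $(x_1,x_2)\sim\pi_{12}$ and $(x_2,x_3)\sim\pi_{23}$. Take an independent copy $(x_1',x_2',x_3')$ and let $R_{jk}=\frac12l_\tau(|d_j(x_j,x_j')-d_k(x_k,x_k')|)$. Then $R_{13}\le R_{12}+R_{23}$, so
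    \begin{equation*}
        \TGW(\mu_1,\mu_3)\le\norm{R_{13}}_{L^p}\le D(\pi_{12})^{\frac1p}+D(\pi_{23})^{\frac1p}.
    \end{equation*}
    Taking infima proves the first claim. The second holds because $D(\pi)^{1/p}$ is the $L^p$ norm, on a probability space, of a nonnegative function that is independent of $p$ and nondecreasing in $\tau$.
\end{proof}

\end{document}
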